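# The Strahler number determines the cost of probabilistic programming for birth-death models of evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic program for a phylogenetic model walks over the observed tree and simulates the hidden evolution, while a general inference engine runs, copies and weighs its executions. We determine how much simulation this takes. For trait models with $K$ hidden states on a tree with $n$ tips and Strahler number $s$, a particle filter that visits the clades in the right order estimates the likelihood in $O(n^2K^s)$ steps. Conversely, on every tree, every engine of this kind needs at least $\frac25(K-2)^s$ steps to handle all such models. Both bounds concern data drawn from the model, and the upper bound needs no mixing assumption. It extends, with the same power of $K$, to state-dependent speciation and extinction with simulated hidden subtrees. On pure-birth trees the optimal cost is $n^{\Theta(\log K)}$, although the pruning algorithm is linear in $n$. We also show that an engine allowed to simulate synthetic data escapes the lower bound and runs in time polynomial in $n$ and $K$. If $K$ bounds only the information that a clade carries about its ancestor, then for large $K$ the exponent $s$ is optimal even for algorithms that see all states and densities.

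## 1 Introduction

Kudlicka et al. (2019) showed that birth-death models of evolution can be written as short probabilistic programs. Their programs traverse the reconstructed tree depth first and add the unobserved events by simulation. Inference is left to a bootstrap particle filter (BPF) or an extended alive particle filter (APF). Ronquist et al. (2021) applied the approach to many diversification models, and Lundén et al. (2021) proved that sequential Monte Carlo (SMC) for probabilistic programs converges as the number of particles grows. Whether the approach can replace model-specific software depends on two further questions. How does its cost grow with the tree and the model? Could a different general engine do much better?

Quantitative theory for SMC mostly treats a given sequence of steps. Cérou et al. (2011) bound the variance of the likelihood estimate under mixing conditions. Golowich et al. (2026) bound the sampling error by divergences between intermediate distributions, and prove a nearly logarithmic lower bound on the number of particles for filters without lookahead. On trees, pruning (Felsenstein, 1981) and divide-and-conquer SMC (Lindsten et al., 2017) work upward from the tips. They evaluate transition densities, which a simulator does not supply. We know of no earlier matching bounds for simulation-based inference on a tree.

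Our main result is that the cost is governed by the Strahler number $s$ of the tree. It is $K^s$ up to factors polynomial in the number of tips $n$, and the depth-first particle filter attains it once the daughters of each node are suitably ordered. A time series corresponds to $s=2$, whereas $s$ is of order $\log n$ for a pure-birth tree. Table 1 lists the results for a given tree. Theorem 2 proves an upper bound with the same power of $K$ when the hidden state drives speciation and extinction, so that the tree is part of the data.

| The engine may | $K$ hidden states | Any state space, capacity $(K,0.01)$ |
|---|---|---|
| run, copy and weigh executions | $K^s$ (Theorems 1, 3) | $K^s$ (Theorems 1, 3) |
| also simulate synthetic data | polynomial (Theorem 4) | $K^s$ for $K\ge10^4n$ (Theorems 1, 5) |

*Table 1: Optimal cost of estimating the likelihood for $K\ge4$. Entries $K^s$ hold up to factors between $1/(5n)$ and $10^4n^2$. Capacity is defined in Section 2.2.*

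Several ingredients have precedents. The traversal order is that of Ershov (1958) for evaluating expressions with few registers. Ronquist et al. (2021, supplement) noticed that the orientation of the tree affects SMC, and processed the shorter subtree first. Our error bound for particle filters is related to those of Huggins and Roy (2019) and Golowich et al. (2026), and truncates in the manner of Chatterjee and Diaconis (2018). Tree processes that share a secret among the daughters appear in Mossel (2001) and Moitra et al. (2020).

Section 2 defines the models and engines. Section 3 gives the guarantees for particle filters, and Section 4 compares them with all other engines. Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Background

### 2.1 Phylogenies and the Strahler number

Trees are rooted and binary, with $n$ tips and $T=2n-1$ nodes. The *clade* of a node $v$ is the subtree rooted at $v$, and the daughters of $v$ are denoted by $l$ and $r$. The *Strahler number* of a tip is 1, and for an internal node
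$$
s(v)=\begin{cases}\max\{s(l),s(r)\}&\text{if } s(l)\ne s(r),\\ s(l)+1&\text{if } s(l)=s(r).\end{cases}
$$
We write $s$ for its value at the root. By induction, $2^{s-1}\le n$, and $s$ exceeds the smallest depth of a tip.

Let $v_1,\dots,v_T$ be the nodes in a depth-first pre-order. The *stack* $S_t$ consists of the nodes that are unvisited after step $t$ but whose parent has been visited, with $S_0=\{\text{root}\}$. The *width* of the order is $m=\max_t|S_t|$. If $l$ is entered before $r$, the widths of the clades satisfy $m(v)=\max\{1+m(l),m(r)\}$. Hence the *Strahler order*, which always enters the daughter with the smaller Strahler number first, has width $s$.

### 2.2 Models as probabilistic programs

In a *trait model* the tree is given and $n\ge2$. The root has a random state. At an internal node $v$ the pair $(X_l,X_r)$ is drawn from a distribution that depends on $v$ and $X_v$. A tip $v$ shows a trait $y_v$ with density $g_v(y_v|X_v)$.

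We write $D$ for the data, $Z=Z(D)$ for their density, and $D_v$ for the data in the clade of $v$. The density of $D_v$ given $X_v=x$ is $L_v(x)$. Step $t$ of the program treats the node $v_t$. At an internal node it draws the daughters' states and has weight $W_t=1$. At a tip $v$ it has weight $W_t=g_v(y_v|X_v)$. Step 1 also draws the root state.

For an integer $K\ge 1$, a trait model has *capacity* $(K,\delta)$ if there are probability densities $\nu_v$ such that, with probability at least $1-\delta$ under the model,
$$
L_v(X_v)\le K\,\nu_v(D_v)\quad\text{for all } v \text{ other than the root.}
$$
A model with $K$ states has capacity $(K,0)$, with $\nu_v=K^{-1}\sum_xL_v(x)$.

A *birth-death model with $K$ states* starts from one lineage, in a random state, at time $\tau$ before the present. A lineage in state $x$ speciates at rate $\lambda_x\le\Lambda$, dies at rate $\mu_x$, and changes state at arbitrary finite rates. At a speciation the two daughter states are drawn from an exchangeable distribution that depends on $x$. An extant species in state $x$ is sampled and shows trait $y$ with probability $g(y|x)$, where $\sum_yg(y|x)\le1$. This class contains the BiSSE model (Maddison et al., 2007) and its cladogenetic extension (Goldberg and Igić, 2012).

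The data $D$ are now the reconstructed tree of the sampled species, with its node times and traits. We keep the left-right order of the daughters, which changes $Z$ by a known constant. Step $t$ of the program is Algorithm 1 at $v=v_t$. This is the augmentation of Kudlicka et al. (2019) with the rates held fixed. Here $X_v$ is the state at the top of the branch above $v$, and $L_v(x)$ is again the density of $D_v$ given $X_v=x$.

> **Algorithm 1.** The branch above $v$, entered in state $X_v$.
> 1. Simulate state changes and speciations, but no extinction, along the branch. Set $W=\exp(-\int\mu)$, integrating along the simulated path.
> 2. At each of the $H_v$ simulated (*hidden*) speciations, continue with the first daughter and simulate the whole subtree of the second. If that subtree contains a sampled species, set $W=0$ and stop. Otherwise double $W$.
> 3. Let $x$ be the state at the end of the branch. If $v$ is a tip, multiply $W$ by $g(y_v|x)$. Otherwise multiply $W$ by $\lambda_x$ and draw $(X_l,X_r)$.

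### 2.3 Particle filters and black-box engines

At step $t$, both filters repeatedly choose a particle with probability proportional to its last weight and run the next step on a copy of it. The BPF does this $N\ge2$ times. The APF (Del Moral et al., 2015; Kudlicka et al., 2019) continues until it has $N+1$ positive weights, which takes $P_t$ attempts, and keeps the first $N$ of these particles. The estimate is
$$
\widehat Z=\prod_{t=1}^T\frac1{d_t}\sum_{i=1}^NW_t^{(i)},\qquad d_t=\begin{cases}N&\text{for the BPF},\\P_t-1&\text{for the APF}.\end{cases}
$$
We define $\widehat Z=0$ if all weights vanish or if no attempt can succeed.

A *black-box engine* knows the tree and the data, and holds *handles* to saved states whose values it cannot see. It has three calls:

- START returns a handle to a fresh root state.
- SPLIT takes a handle at an internal node and returns handles to a freshly drawn pair of daughter states.
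- WEIGH takes a handle to a state $x$ at a tip $v$ and returns $g_v(y_v|x)$.

Handles can be reused, calls can be chosen adaptively and at random, and all other computation is free. The engine may therefore resample in any way, look ahead, backtrack, nest filters inside each other, or explore clades separately and combine the results. For a birth-death program, SPLIT and WEIGH are replaced by a run of Algorithm 1 that returns the weight and the new handles.

The *cost* of an engine is the largest number of calls it may make. It *solves* a model if
$$
\mathbb P\big(|\widehat Z/Z-1|<1/2\big)\ge0.9 .
$$
Here and in all theorems, probabilities and expectations are over both the run and the data, which are drawn from the model.

## 3 Methods

### 3.1 Particle filters in Strahler order

The unseen data depend on a particle only through the states on its stack. Each of these states costs a factor of at most $K$ on average, whatever the transition probabilities are.

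**Theorem 1.** *For a trait model with capacity $(K,\delta)$ and a depth-first order of width $m$, both the BPF and the APF satisfy*
$$
\mathbb E\,|\widehat Z/Z-1|\le2\delta+2\sqrt{\frac{nK^m}{N-1}} .
$$
*In particular, the BPF in Strahler order solves every model with capacity $(K,0.01)$ at cost at most $10^4n^2K^s$.*

The dependence on the order is sharp. In the *sum model* the states are the integers modulo $K$. A parent in state $x$ has daughters in states $(a,x-a)$ with $a$ uniform, and each tip shows its state. Thus a conserved quantity is divided at each speciation.

**Proposition 1.** *For the sum model with a uniform root state and any depth-first order of width $m$, both filters have $\mathbb P(\widehat Z>0)\le NK^{-m}$.*

For example, a caterpillar tree has $s=2$, but entering the larger clade first gives $m=n$. The same filter then needs order $K^n$ particles, where $O(nK^2)$ suffice in Strahler order.

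### 3.2 State-dependent speciation and extinction

For birth-death models, the weights contain the unbounded factors $2^{H_v}$. Moreover, the Strahler order depends on data that the filter has not yet reached. We control both effects by counting in the complete tree.

**Theorem 2.** *Consider any birth-death model with $K$ states, and let $0<\varepsilon\le1$. Run the BPF or the APF in a depth-first order that may depend on the data and has width $m=m(D)$, with*
$$
N\ge1+57\,\varepsilon^{-3}(1+\Lambda\tau)\,e^{6\Lambda\tau}K^{m}.
$$
*Then $\mathbb E\big[\,|\widehat Z/Z-1|\,;\,D\ne\varnothing\big]\le\varepsilon$. In Strahler order, $m=s$.*

The bound is uniform in the extinction rates, the rates of state change and the sampling probabilities. We have $K^s\le Kn^{\log_2K}$. If the clade has grown exponentially, so that $n\ge e^{\gamma\tau}$ for some $\gamma>0$, then also $e^{\Lambda\tau}\le n^{\Lambda/\gamma}$. For such clades, each fixed model, including BiSSE, needs only polynomially many particles.

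## 4 Comparison with other inference engines

### 4.1 Black-box engines

The filter pays for all stack states at once, although they belong to different clades. One might expect an engine that treats the clades separately to pay a fixed power of $K$. Our main lower bound rules this out.

Fix a function $\sigma$ on the integers modulo $K$ that sums to zero and takes the values $\pm1$, except for a single zero when $K$ is odd. Consider the two sum models with root distributions
$$
\pi_\pm(x)=\frac{1\pm\sigma(x)/2}{K}.
$$

**Theorem 3.** *Let $K\ge3$. On every tree, a black-box engine that solves both of these models has cost at least $\frac25(K-2)^s$.*

For $K\ge4$ this is at least $K^s/(5n)$, which matches Theorem 1 up to a factor $O(n^3)$. The sum model uses the same exchangeable rule at every node, so it also defines a birth-death model.

**Corollary 1.** *Let species split at rate $\lambda$, never die, all be sampled, and carry the trait of Theorem 3 with $K\ge4$. Let $\bar n=e^{\lambda\tau}$ be the expected number of tips. For all large $\tau$, a black-box engine that solves both birth-death models has cost at least $\frac13\,\bar n^{\,\log(K-2)/3}$.*

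So no black-box engine has a cost polynomial in both the size of the tree and the number of states. Given the transition probabilities, pruning computes the same likelihood in $O(nK^3)$ operations.

### 4.2 Engines that simulate synthetic data

A *simulating engine* has one more call, EMIT, which takes a handle to a state $x$ at a tip $v$ and returns a draw from $g_v(\cdot|x)$. It can thus generate synthetic data for a clade from any saved state.

Synthetic data are also used in inference compilation (Le et al., 2017). Learning a hidden Markov tree from independent samples alone is as hard as learning noisy parities (Mossel and Roch, 2006), while for chains, conditional samples are known to help (Kakade et al., 2023; Liu and Moitra, 2025). Algorithm 2 gets similar help from the reuse of handles.

The *add-one estimate* from $k$ draws with $d$ possible values gives each value the probability $(\text{count}+1)/(k+d)$.

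> **Algorithm 2.** Learning the program, with parameter $R$.
>
> Going from the tips to the root, build distributions $\hat p_{v,1},\dots,\hat p_{v,R}$ for the data in each clade $v$. Once these exist, *classify* a handle at $v$ by simulating $R^3$ data sets from it and returning the index $j$ with the largest mean of $\log\hat p_{v,j}$.
>
> To build them, obtain $R$ handles at $v$ from independent fresh runs, and treat the $j$-th handle as follows.
> - If $v$ is a tip, call EMIT $R^3$ times and let $\hat p_{v,j}$ be the add-one estimate.
> - Otherwise call SPLIT $R^3$ times and classify both daughters each time. Let $\hat c$ be the add-one estimate for the pairs of indices, and set $\hat p_{v,j}=\sum_{a,b}\hat c(a,b)\,\hat p_{l,a}\otimes\hat p_{r,b}$.
>
> Finally, classify $R^3$ fresh root handles and form the add-one estimate $\hat c$. Return $\widehat Z=\hat p(D)$, where $\hat p=\sum_j\hat c(j)\,\hat p_{\text{root},j}$.

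**Theorem 4.** *Consider a trait model with $K$ states whose traits lie in a known finite set $\mathcal Y$. For $R\ge\max\{2,|\mathcal Y|\}$, Algorithm 2 uses a number of calls and arithmetic operations polynomial in $n$ and $R$, and*
$$
\mathbb E\,|\widehat Z/Z-1|\le8n\sqrt{K\log R/R}.
$$

### 4.3 Algorithms that see states and densities

Theorem 1 needs only bounded capacity, while Theorem 4 needs few states. For bounded capacity, even much stronger access to the model does not improve on the particle filter's exponent.

**Theorem 5.** *For every tree with $n\ge2$ tips and every $K\ge10^4n$, there is a family of trait models with capacity $(K,0.01)$ with the following properties. The models share known finite state spaces, a root distribution and transition probabilities. They differ only in tables that assign a trait to a tip state. Any algorithm that solves all of them must read at least $K^s/8$ table entries in the worst case.*

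In this family, any single simulation step or density evaluation, at any state, requires at most one table entry. The bound therefore also covers guided proposals, Markov chain Monte Carlo and estimators trained on simulations, with the training counted in the cost.

## 5 Discussion and conclusion

Among engines that run, copy and weigh a program, the depth-first particle filter is optimal up to polynomial factors, provided that it visits the tree in Strahler order. This order is computed in linear time and needs no change to the model or the engine. A better exponent requires more access to the program, and for finite-state trait models synthetic data are enough.

The results have several limits.

- The lower bounds use constructed models. They restrict what a general engine can guarantee, and a particular model may be much easier.
- The error bounds cover both filters, but we do not bound the number of attempts made by the APF.
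- The factor $e^{6\Lambda\tau}$ in Theorem 2 is not optimized, and it need not be polynomial in $n$ near criticality.
- The rates are fixed, so delayed sampling is not analysed. Averaging Theorem 2 over a prior with speciation rates at most $\Lambda$ does give the same bound for rates drawn from the posterior.

Algorithm 2 runs in polynomial time of high degree. Finding a practical version, and extending it to state-dependent diversification, remain open problems.

---

# Supplementary material

## A Proof of the error bounds for the particle filters

Fix the data. Let $\xi_t$ be the history of one execution through step $t$, and let particles carry their histories. Define
$$
Z_t=\mathbb E\prod_{u\le t}W_u,\qquad h_t(\xi_t)=\mathbb E\Big[\prod_{u>t}W_u\Bigm|\xi_t\Big].
$$
Then $Z_0=1$ and $Z_T=Z$, and all $Z_t$ are finite for almost all data. The unvisited clades are independent given the stack, so $h_t=\prod_{v\in S_t}L_v(X_v)$ for $t\ge1$. Let $\mathcal F_t$ denote the history of the filter through step $t$, and let $\widehat Z_t$ be the product of the first $t$ factors of $\widehat Z$.

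**Lemma 1.** *Condition on $\mathcal F_{t-1}$, and let $\xi$ be the result of one attempt at step $t$. Let $f\ge0$ vanish wherever $W_t$ does, and put $\hat f=d_t^{-1}\sum_{i=1}^Nf(\xi_t^{(i)})$. For both filters,*
$$
\mathbb E\hat f=\mathbb Ef(\xi),\qquad \mathbb E\hat f^2\le(\mathbb Ef(\xi))^2+\frac{\mathbb Ef(\xi)^2}{N-1}.
$$

*Proof.* For the BPF, $\hat f$ is a mean of independent copies of $f(\xi)$. For the APF let $p=\mathbb P(W_t>0)$. If $p=0$, all terms are zero by convention. Otherwise the accepted samples are independent of each other and of $P_t$, and
$$
\mathbb P(P_t=k)=\binom{k-1}{N}p^{N+1}(1-p)^{k-N-1}.
$$
Absorbing the factors into the binomial coefficient gives the standard identities (compare Kudlicka et al., 2019; Sherlock et al., 2026)
$$
\mathbb E\frac N{P_t-1}=p,\qquad\mathbb E\frac{N(N-1)}{(P_t-1)(P_t-2)}=p^2 .
$$
The sum $\sum_if(\xi_t^{(i)})$ has mean $N\,\mathbb Ef/p$ and second moment $N\,\mathbb Ef^2/p+N(N-1)(\mathbb Ef/p)^2$. Multiply these by $\mathbb Ed_t^{-1}=p/N$ and by $\mathbb Ed_t^{-2}\le p^2/(N(N-1))$, respectively. ∎

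**Lemma 2.** *Let $b_1,\dots,b_T\ge0$ be constants. Let $\mathcal A$ be the set of executions with $W_th_t\le b_t$ for all $t$, and put $Z_{\mathcal A}=\mathbb E[1_{\mathcal A}\prod_tW_t]$. Then*
$$
\mathbb E|\widehat Z-Z|\le2(Z-Z_{\mathcal A})+\Big(\frac{2Z}{N-1}\sum_{t=1}^TZ_{t-1}b_t\Big)^{1/2}.
$$

*Proof.* Put $h^{\mathcal A}_t=\mathbb E[1_{\mathcal A}\prod_{u>t}W_u\mid\xi_t]$ and $f_t=W_th_t^{\mathcal A}$. We always have $f_t\le b_t$, because $h^{\mathcal A}_t\le h_t$, and $h_t^{\mathcal A}=0$ when $W_th_t>b_t$.

Let $U_0=Z_{\mathcal A}$ and $U_t=\widehat Z_{t-1}\hat f_t$. Since $\mathbb E[f_t|\xi_{t-1}]=h^{\mathcal A}_{t-1}$, Lemma 1 gives, with $W_0^{(i)}=1$,
$$
\mathbb E[U_t|\mathcal F_{t-1}]=\widehat Z_{t-1}\frac{\sum_iW_{t-1}^{(i)}h_{t-1}^{\mathcal A}(\xi_{t-1}^{(i)})}{\sum_iW_{t-1}^{(i)}}=U_{t-1}.
$$
The same argument without the indicator, for the program stopped at step $t$, gives $\mathbb E\widehat Z_t=Z_t$. From Lemma 1 and $f_t^2\le b_tf_t$ we also get
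$$
\operatorname{var}(U_t|\mathcal F_{t-1})\le\frac{\widehat Z_{t-1}b_t}{N-1}\,U_{t-1}.
$$

Suppose $Z_{\mathcal A}>0$, and let $\phi(u)=u\log(u/Z_{\mathcal A})-u+Z_{\mathcal A}\ge0$. If $U_{t-1}=0$ then $U_t=0$. Otherwise the inequality $\log u\le u-1$ gives
$$
\mathbb E[\phi(U_t)|\mathcal F_{t-1}]-\phi(U_{t-1})=\mathbb E\Big[U_t\log\frac{U_t}{U_{t-1}}\Bigm|\mathcal F_{t-1}\Big]\le\frac{\operatorname{var}(U_t|\mathcal F_{t-1})}{U_{t-1}}\le\frac{\widehat Z_{t-1}b_t}{N-1}.
$$
Thus $\mathbb E\phi(U_T)\le\sum_tZ_{t-1}b_t/(N-1)$. Pinsker's inequality for the density $U_T/Z_{\mathcal A}$ gives
$$
\mathbb E|U_T-Z_{\mathcal A}|\le\big(2Z_{\mathcal A}\,\mathbb E\phi(U_T)\big)^{1/2}.
$$
If $Z_{\mathcal A}=0$, the left side is zero. Finally, $\widehat Z-U_T$ is nonnegative with mean $Z-Z_{\mathcal A}$. The triangle inequality completes the proof. ∎

Now let $b_t$ and $N$ depend on the data, which have density $Z$. Integrating Lemma 2, and using the Cauchy-Schwarz inequality with $\int Z\,dD\le1$, we get
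$$
\mathbb E\big[|\widehat Z/Z-1|;D\ne\varnothing\big]\le2\int(Z-Z_{\mathcal A})\,dD+\Big(\int\frac2{N-1}\sum_tZ_{t-1}b_t\,dD\Big)^{1/2}.\tag{1}
$$

**Proof of Theorem 1.** Let $S_t'=S_t$ if $v_t$ is internal, and $S'_t=S_{t-1}$ if $v_t$ is a tip. In both cases $W_th_t=\prod_{v\in S'_t}L_v(X_v)$. This product has at most $m$ factors and does not involve the root. Take
$$
b_t=K^m\prod_{v\in S'_t}\nu_v(D_v).
$$
The first integral in (1) is the probability under the model that $\mathcal A$ fails, so it is at most $\delta$.

Next, $Z_{t-1}$ is the marginal density of the traits visited before step $t$, and the clades in $S'_t$ partition the remaining tips. Hence $\int Z_{t-1}b_t\,dD=K^m$, and the error bound follows from $T<2n$.

For $N=5000\,nK^s$ and $\delta=0.01$ the bound is below $0.05$, so the filter solves the model by Markov's inequality. The BPF makes at most $2nN$ calls. ∎

For birth-death models, $dD$ is counting measure on ordered shapes and traits, times Lebesgue measure on node times. The *explored part* $E$ before step $t$ is obtained from $D$ by replacing each clade in $S_{t-1}$, together with the branch above it, by an *open end*. The open end $v_t$ is distinguished. Every other open end is a sibling of $v_t$ or of an ancestor of $v_t$.

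The number $Z_{t-1}$ is the expected product of the weights of the branches of $E$. It depends only on $E$, and we denote it by $Z(E)$. The measure $dE$ is defined in the same way as $dD$, on the set of explored parts that arise from any data, any depth-first order and any step.

**Lemma 3.** *Let $\Psi=\frac43e^{3\Lambda\tau}$. Then $\int Z(E)\,dE\le\Psi$. Moreover, under the model, the probability that some branch of $D$ has $2^{H_v}>\beta$ is at most $\Psi/\beta$.*

*Proof.* Give each branch of the complete tree an address $w$, the word of left and right turns that leads to it. Along one line of descent, speciations occur at rate at most $\Lambda$. So $w$ is born with probability at most $\mathbb P(\Pi\ge|w|)$, where $\Pi\sim\operatorname{Poisson}(\Lambda\tau)$. Therefore
$$
\sum_w2^{|w|}\,\mathbb P(w\text{ is born})\le\sum_{d\ge0}4^d\,\mathbb P(\Pi\ge d)\le\tfrac43\,\mathbb E4^{\Pi}=\Psi.\tag{2}
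$$
If a branch carries $H_v$ hidden speciations, some address of length at least $H_v$ is born. The second claim follows from (2) and Markov's inequality.

For the first claim, choose an address $w$ and a set $V$ of siblings of $w$ and of its ancestors. There are $2^{|w|}$ choices of $V$. Run the birth-death process, but freeze $w$ and the members of $V$ at birth. If $w$ is born, prune every subtree that contains neither a sampled species nor a frozen lineage. Regard the frozen lineages as open ends, with $w$ distinguished.

Consider the triples $(w,V,\text{history})$ that produce a given explored part $E$. Such a triple is equivalent to an execution of the program on $E$ with no sampled species in its hidden subtrees, together with a choice of side for each hidden speciation. The density of the history equals the density of the execution times the following factors:

- $\exp(-\int\mu)$ on each branch of $E$,
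- $\lambda_x$ at each speciation of $E$,
- $g(y|x)$ at each sampled tip of $E$.

By exchangeability this density does not depend on the sides. Summing over the sides supplies the factors $2^{H_v}$, which completes the weight of Algorithm 1.

Hence $Z(E)$ is the sum over $(w,V)$ of the density with which the frozen process produces $E$. Each of these densities has total mass at most $\mathbb P(w\text{ is born})$, and (2) gives the claim. ∎

With nothing frozen, the same correspondence shows that weighted executions have the joint density of the data and the hidden events, as in Kudlicka et al. (2019, Section 3.2). So the first integral in (1) is again the probability under the model that $\mathcal A$ fails.

**Proof of Theorem 2.** Put $\nu_v(D_v)=K^{-1}\sum_xL_v(x)$. Given the time at the top of the branch above $v$, its integral over $D_v$ is at most 1. Put $\kappa_t=\Lambda$ if $v_t$ is internal, and $\kappa_t=K^{-1}\sum_xg(y_{v_t}|x)$ if $v_t$ is a tip. Take $\beta=4\Psi/\varepsilon$ and
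$$
b_t=\beta K^m\kappa_t\prod_{v\in S_t}\nu_v(D_v).
$$
We have $|S_t|\le m$, and $|S_t|\le m-1$ when $v_t$ is a tip. Hence $\mathcal A$ contains every execution in which all $2^{H_v}\le\beta$. By Lemma 3, the first term on the right of (1) is at most $\varepsilon/2$.

The pair $(D,t)$ is determined by the explored part $E$ and the clades $D_v$, $v\in S_{t-1}$, and in these coordinates $dD=dE\prod_vdD_v$. We obtain an upper bound by integrating over all $E$ and all clades, whether or not the chosen order would lead to them.

Fix $E$. Each clade other than that of $v_t$ contributes a factor of at most 1. The clade of $v_t$ contributes at most 1 from the case of a tip. It contributes at most $\Lambda\tau$ from the case of an internal node, where we integrate over both daughter clades and then over the time of $v_t$. By Lemma 3,
$$
\int K^{-m}\sum_tZ_{t-1}b_t\,dD\le\beta(1+\Lambda\tau)\int Z(E)\,dE\le\frac{4(1+\Lambda\tau)\Psi^2}{\varepsilon}.
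$$
The assumption on $N$ implies $N-1\ge32\,\varepsilon^{-3}(1+\Lambda\tau)\Psi^2K^m$. So the second term on the right of (1) is also at most $\varepsilon/2$. ∎

## B Proof of the lower bounds for black-box engines

Fix the tree and the data in the sum model. Call a state at $v$ *good* if it equals the sum of the observed traits in the clade of $v$, and *bad* otherwise. WEIGH returns 1 for a good tip state and 0 for a bad one. After the clade sums are subtracted, the daughter states are still uniform subject to adding up to the parent state. SPLIT therefore has the following outcome probabilities.

| Parent | good, good | good, bad | bad, good | bad, bad |
|---|---|---|---|---|
| good | $1/K$ | $0$ | $0$ | $(K-1)/K$ |
| bad | $0$ | $1/K$ | $1/K$ | $(K-2)/K$ |

By induction from the tips, the distribution of all answers obtained from a handle and its descendants depends only on whether the handle is good.

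We use the following notation for adaptive algorithms. A *device* answers calls at random. We identify it with the function $\ell(\omega)$ that gives the probability of the answers in a transcript $\omega$ when the calls in $\omega$ are made. A *procedure* is a randomized adaptive rule that makes a bounded number of calls.

When a procedure interacts with independent devices $\ell_1,\ell_2,\dots$, the chain rule shows that a full transcript has probability $\alpha(\omega)\prod_j\ell_j(\omega_j)$. Here $\omega_j$ is the part that concerns device $j$, and $\alpha$ depends only on the procedure. Write $\langle f\rangle=\sum_\omega\alpha(\omega)f(\omega)$, and let $q$ count the calls to WEIGH.

An ordered pair of devices $(G,B)$ has *rate* $\rho$ if, for every procedure,
$$
\langle(B-G)^+\rangle\le\rho\,\langle Bq\rangle .
$$
The left side is the total variation distance between the two transcript distributions, so it also equals $\langle(G-B)^+\rangle$. The right side is $\rho$ times the expected number of calls to WEIGH under $B$.

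Suppose that the procedure also interacts with other independent devices, whose product is $\ell$. Then
$$
\langle(B-G)^+\ell\rangle=\langle(G-B)^+\ell\rangle\le\rho\,\langle B\ell q\rangle,\tag{3}
$$
where $q$ need only count calls to the first device. Indeed, the procedure and the other devices together form a new procedure. Its function $\alpha$ is the sum of $\alpha\ell$ over the full transcripts with a given first part.

**Lemma 4.** *If $(G,B)$ has rate $\rho$, then so does the pair formed by any number of independent copies of $G$ and the same number of independent copies of $B$.*

*Proof.* For nonnegative numbers $z_j$ we have $1-\prod_jz_j\le\sum_j(1-z_j)^+$. Taking $z_j=G_j/B_j$ gives
$$
\Big(\prod_jB_j-\prod_jG_j\Big)^+\le\sum_j(B_j-G_j)^+\prod_{i\ne j}B_i ,
$$
which also holds when some $B_j$ is zero. Apply (3) to each term. The numbers of calls to the individual copies add up to $q$. ∎

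Let $G_v$ and $B_v$ be the devices that answer all calls on a good, respectively bad, handle at $v$ and on its descendants.

**Lemma 5.** *The pair $(G_v,B_v)$ has rate $\rho_v=(K-2)^{1-s(v)}$.*

*Proof.* We use induction. At a tip, the total variation distance is the probability of making at least one call, so the pair has rate 1.

A handle at an internal node consists of independent copies of one device, one copy for each call to SPLIT. By the table, this device is $G$ for a good handle and $B$ for a bad one, where
$$
KG=G_lG_r+(K-1)B_lB_r,\qquad KB=G_lB_r+B_lG_r+(K-2)B_lB_r .
$$
By Lemma 4 it suffices to bound the rate of $(G,B)$. The difference factorizes as $K(G-B)=(G_l-B_l)(G_r-B_r)$, so
$$
K(B-G)^+=(G_l-B_l)^+(B_r-G_r)^++(B_l-G_l)^+(G_r-B_r)^+ .\tag{4}
$$

We bound (4) in two ways. First, use $(B_r-G_r)^+\le B_r$ and $(B_l-G_l)^+\le B_l$. By (3),
$$
K\langle(B-G)^+\rangle\le\max\{\rho_l,\rho_r\}\,\langle B_lB_rq\rangle\le\max\{\rho_l,\rho_r\}\,\frac K{K-2}\,\langle Bq\rangle .
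$$
So $(G,B)$ has rate $\max\{\rho_l,\rho_r\}/(K-2)$. This equals $\rho_v$ when $s(l)=s(r)$.

Second, use $(B_r-G_r)^+\le B_r$ and $(G_r-B_r)^+\le G_r$. By (3) and $K\ge3$,
$$
K\langle(B-G)^+\rangle\le\rho_l\,\langle(B_lB_r+B_lG_r)q\rangle\le K\rho_l\,\langle Bq\rangle .
$$
So $(G,B)$ has rate $\rho_l$, and by symmetry also rate $\rho_r$. The smaller of these equals $\rho_v$ when $s(l)\ne s(r)$. ∎

**Proof of Theorem 3.** Let $c$ be the sum of the observed traits. Given the root state, the traits are uniform among the vectors with that sum. The two likelihoods are therefore
$$
Z_\pm=(1\pm\sigma(c)/2)K^{-n}\ge\tfrac12K^{-n}.
$$
Fix data with $\sigma(c)\ne0$. START returns a good handle with probability $3/(2K)$ in one model and $1/(2K)$ in the other. Call the corresponding devices $G$ and $B$. Then
$$
B-G=\frac{B_{\text{root}}-G_{\text{root}}}K,\qquad B\ge\Big(1-\frac1{2K}\Big)B_{\text{root}} .
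$$
By Lemma 5, $(G,B)$ has rate $\rho_{\text{root}}/(K-\frac12)\le(K-2)^{-s}$. By Lemma 4, the outputs of an engine of cost $Q$ under the two models are within $Q(K-2)^{-s}$ in total variation.

The two likelihoods differ by a factor of 3, so no output has relative error below $1/2$ for both. For these data the two failure probabilities thus add up to at least $1-Q(K-2)^{-s}$.

At least two thirds of the $K^n$ possible data sets have $\sigma(c)\neq0$, and each has probability at least $\frac12K^{-n}$ in both models. Hence the overall failure probabilities $F_+$ and $F_-$ satisfy
$$
F_++F_-\ge\tfrac13\big(1-Q(K-2)^{-s}\big).\tag{5}
$$
If both are at most $0.1$, then $Q\ge\frac25(K-2)^s$. ∎

**Proof of Corollary 1.** The tree is independent of the states and has a known density. A run of Algorithm 1 stops with weight zero if a hidden speciation occurs, which happens independently of the state. Otherwise it amounts to one call to SPLIT or WEIGH. So (5) holds conditionally on the tree.

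With $\Pi\sim\operatorname{Poisson}(\lambda\tau)$, the expected number of tips at depth $d$ is $2^d\,\mathbb P(\Pi=d)$. The probability that some tip has depth at most $\lambda\tau/3$ is therefore at most
$$
6^{\lambda\tau/3}\,\mathbb E3^{-\Pi}=e^{(\log6-2)\lambda\tau/3},
$$
which tends to zero. Thus $s>\lambda\tau/3$ with probability $1-o(1)$. Averaging (5) over these trees gives $Q\ge(\frac25-o(1))(K-2)^{\lambda\tau/3}$. ∎

**Proof of Proposition 1.** Choose $t$ with $|S_t|=m$, and fix shifts $z_u$ for $u\in S_t$. In every execution attempted through step $t$, add to the state of each node $v$ the sum of the $z_u$ over the stack nodes in the clade of $v$. This preserves the distributions of the root draws and the splits. It does not change the visited tips, so it does not change any weight.

The shift therefore preserves the distribution of the filter through step $t$. Given that the filter gets this far, the stack of each particle is uniform on $K^m$ values. A positive estimate requires a particle whose $m$ stack states are all good. A union bound over the $N$ particles completes the proof. ∎

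## C Proof of the guarantee for the simulating engine

Write $\operatorname{KL}$ for relative entropy and $p_{v,x}$ for the distribution of $D_v$ given $X_v=x$. Put
$$
e_v(x)=\min_j\operatorname{KL}(p_{v,x}\|\hat p_{v,j}),\qquad\Gamma=4n\log R .
$$
Each $\hat p_{v,j}$ is a mixture of products of tip estimates, whose probabilities are at least $R^{-4}$. Hence $\log\hat p_{v,j}\in[-\Gamma,0]$ and $e_v\le\Gamma$.

**Lemma 6.** *(a) The add-one estimate $\hat c$ from $R^3$ independent draws of a distribution $c$ on $d\le R^2$ values has $\mathbb E\operatorname{KL}(c\|\hat c)\le1/R$.*

*(b) Given the distributions $\hat p_{v,j}$, classifying a handle in state $x$ returns an index $I$ with $\mathbb E\operatorname{KL}(p_{v,x}\|\hat p_{v,I})\le e_v(x)+\Gamma/R$.*

*Proof.* (a) Let $k=R^3$. A binomial count $C$ with parameters $k$ and $p>0$ has $\mathbb E(C+1)^{-1}\le1/((k+1)p)$. By Jensen's inequality,
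$$
\mathbb E\operatorname{KL}(c\|\hat c)\le\log\sum_ic_i^2\,\mathbb E\hat c_i^{-1}\le\log\frac{k+d}{k+1}\le\frac dk\le\frac1R .
$$
(b) Each of the $R$ empirical means has variance at most $\Gamma^2/(4R^3)$. The largest absolute deviation therefore has expectation at most $\Gamma/(2R)$. The relative entropy of the chosen index exceeds the minimum by at most twice that deviation. ∎

**Lemma 7.** *Let $\bar e_v=\mathbb Ee_v(X_v)$, where $X_v$ is drawn from the model independently of the algorithm. Then*
$$
\bar e_v\le\bar e_l+\bar e_r+(K+3)\Gamma/R,
$$
*where the terms $\bar e_l$ and $\bar e_r$ are absent at a tip.*

*Proof.* Let $v$ be internal. Condition on the distributions built below $v$ and on the states of the $R$ handles used at $v$. Suppose that handle $j$ has state $x$. Its classified pairs are independent draws from some distribution $c$.

Consider a fresh split of $x$, with states $(X_l,X_r)$ and indices $(I,J)$, and then draw $D_v$ from $p_{l,X_l}\otimes p_{r,X_r}$. Compare this with a second experiment, in which $(I,J)\sim\hat c$, the states have the same conditional distribution given $(I,J)$, and $D_v\sim\hat p_{l,I}\otimes\hat p_{r,J}$. The distributions of $D_v$ in the two experiments are $p_{v,x}$ and $\hat p_{v,j}$. For fixed $\hat c$, data processing and the chain rule give
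$$
\operatorname{KL}(p_{v,x}\|\hat p_{v,j})\le\operatorname{KL}(c\|\hat c)+\mathbb E\big[\operatorname{KL}(p_{l,X_l}\|\hat p_{l,I})+\operatorname{KL}(p_{r,X_r}\|\hat p_{r,J})\big].
$$
By Lemma 6, the conditional expectation of $e_v(x)$ is then at most
$$
\mathbb E[e_l(X_l)+e_r(X_r)\mid X_v=x]+(2\Gamma+1)/R .
$$
At a tip, Lemma 6(a) gives the bound $1/R$ instead.

These bounds apply to every state held by one of the $R$ handles. For the other states we use $e_v\le\Gamma$. If $\pi$ is the distribution of $X_v$, their expected total probability is $\sum_x\pi(x)(1-\pi(x))^R\le K/R$. Averaging over $x$ and using $\Gamma\ge1$ proves the lemma. ∎

**Proof of Theorem 4.** The same comparison, applied to the final mixture, gives $\mathbb E\operatorname{KL}(Z\|\hat p)\le\bar e_{\text{root}}+(\Gamma+1)/R$. Summing Lemma 7 over the $2n-1$ nodes,
$$
\mathbb E\operatorname{KL}(Z\|\hat p)\le2n(K+3)\Gamma/R\le32\,n^2K\log R/R .
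$$
The distribution $\hat p$ is independent of the observed data. Hence $\mathbb E|\widehat Z/Z-1|\le\mathbb E\|\hat p-Z\|_1$, and the inequalities of Pinsker and Jensen give the stated bound.

The algorithm simulates $O(nR^7)$ data sets, with $O(n)$ calls each. For each data set, pruning evaluates all $\hat p_{v,j}$ in $O(nR^3)$ operations. ∎

## D Proof of the lower bound with visible states

The construction hides a certificate in a random AND-OR formula, a standard source of query lower bounds (Saks and Wigderson, 1986).

Start at the root. If the daughters have equal Strahler numbers, *mark* the node and continue into both. Otherwise continue only into the daughter with the larger number. Mark the tips that are reached. There are $k=2^{s-1}\le n$ marked tips, each with $s-1$ marked ancestors. A clade with $j\ge1$ marked tips contains $j-1$ marked internal nodes.

A state is either $\bot$ or a word. With $J=\lfloor K/2\rfloor$, the model is as follows.

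- The root is $\bot$ with probability $1/2$, and otherwise a uniform letter from $\{1,\dots,J\}$.
- At a marked internal node whose state is a word, one uniform letter from $\{1,\dots,K\}$ is appended, and both daughters receive the new word. In all other cases both daughters inherit the state.
- A marked tip $v$ with word $x$ shows the table entry $F_v(x)\in\{1,\dots,K\}$. In state $\bot$ it shows an independent uniform value. Unmarked tips show a constant.

Each table has $JK^{s-1}$ entries. For a word $x$ at $v$, let $C_v(x)$ count the assignments of letters to the marked internal nodes of the clade that reproduce $D_v$.

**Lemma 8.** *If all table entries are independent and uniform, the model has capacity $(K,0.01)$ with probability at least $0.99$.*

*Proof.* For a clade with $j$ marked tips take $\nu_v=K^{-j}$. Then $L_v(x)=\nu_v$ if $j=0$ or $x=\bot$, and otherwise $L_v(x)=C_v(x)K\nu_v$. The capacity condition can thus fail only if the root state is a word and some $C_v(X_v)\ge2$. In that case the count at the root is also at least 2.

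Condition on the true letters. Let $a_i$ be the expectation of $C_v(X_v)$ over the tables, at a marked node with Strahler number $i+1$. Then $a_0=1$, and $a_i\ge1$ for all $i$.

The two daughter clades use independent tables. With the true letter at $v$, each has its own true state. With a wrong letter, all entries consulted are independent of the data, so each daughter has expected count $K^{j-1}K^{-j}=1/K$, where $j$ is its number of marked tips. Hence
$$
a_{i+1}=a_i^2+(K-1)K^{-2},\qquad\text{and so}\qquad a_{i+1}+\tfrac1K\le\big(a_i+\tfrac1K\big)^2 .
$$
It follows that $a_{s-1}\le(1+1/K)^k\le1+2n/K$. The count at the root is at least 1, so it is at least 2 with probability at most $2n/K$.

The root state is a word with probability $1/2$. On average over the tables, the condition therefore fails with probability at most $n/K\le10^{-4}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.** Take the family of all tables for which the model has capacity $(K,0.01)$. Suppose that an algorithm solves these models and reads at most $Q$ entries. Run it on uniform random tables, stopping it if it tries to read more. By Lemma 8 it fails with probability at most $0.11$. Let $\mathbb P_0$ and $\mathbb P_1$ denote conditioning on the true root state being $\bot$ or a word, respectively. The two conditional failure probabilities add up to at most $0.22$.

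With $C=\sum_{x=1}^JC_{\text{root}}(x)$ and $z=\frac12K^{-k}$, the likelihood is
$$
Z=z\,(1+CK/J).
$$
So $Z=z$ if $C=0$, and $Z\ge3z$ otherwise. A successful run has $\widehat Z>3z/2$ exactly when $C\ge1$.

Under $\mathbb P_1$ we always have $C\ge1$. Under $\mathbb P_0$ the data are independent of the tables, so $C$ has mean $J/K\le1/2$. Therefore
$$
\mathbb P_1(\widehat Z>3z/2)-\mathbb P_0(\widehat Z>3z/2)\ge1-\tfrac12-0.22=0.28 .
$$

We now couple the two cases. Draw the data and the tables as under $\mathbb P_0$. Independently draw a root letter and letters for all marked internal nodes. These select one entry in each table. Overwriting the selected entries with the data produces the distribution under $\mathbb P_1$.

With the same internal randomness, the two runs agree until a selected entry is read. The run on the original tables is independent of the letters, so each entry it reads is a selected one with probability $1/(JK^{s-1})$. Hence $0.28\le Q/(JK^{s-1})$, which gives $Q\ge K^s/8$. ∎
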